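\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dH}{\,\mathrm{d}\mathcal{H}}
\newcommand{\wstar}{\rightharpoonup^*}
\newcommand{\TV}[1]{\lvert #1\rvert_{BV(\Omega)}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Div}{div}

\title{Quadratic growth for problems in $BV(\Omega)$ in dimensions two to seven: no-gap conditions and the exact order of a penalty scheme}
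\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
We minimize the sum of a smooth non-convex functional and the total variation under constant pointwise bounds, on smooth domains of dimension $2\le n\le7$ and on convex polygons. At the stationary point in question, the smooth part is assumed to have a gradient of class $C^1$ and a Hessian with continuous kernel. We prove that quadratic growth in $L^1(\Omega)$ holds if and only if the point takes finitely many values, its interfaces are strictly stable, and an explicit quadratic form is positive on the critical directions. Strict complementarity is not required. Under these conditions, the nearby stationary points of the scheme of Natemeyer and Wachsmuth, with smoothing parameter $\epsilon$ and penalty parameter $\rho$, have $L^1$-error $O(\epsilon^{1/3}+\rho^{-1})$. The first term is attained at every non-constant solution. The second is attained whenever the solution is not stationary for the problem without bounds.

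\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain, and let $u_a<u_b$ be real numbers. This paper deals with the problem
\begin{equation}\label{P}
\min_{u\in U_{ad}\cap BV(\Omega)}J(u):=f(u)+\TV{u},\qquad
U_{ad}:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\text{ a.e.}\},
\end{equation}
where $f$ is smooth but need not be convex. Natemeyer and Wachsmuth \cite{NW} derived first-order conditions for \eqref{P} with multipliers in $L^2(\Omega)$. They also introduced a scheme that replaces $|\nabla u|$ by $\sqrt{\epsilon+|\nabla u|^2}+\epsilon|\nabla u|^2$ and penalizes the bounds with a parameter $\rho$, and they showed that limit points of its iterates are stationary. This leaves open which stationary points are stable minimizers, and how far an iterate is from its limit.

We answer both questions under Assumption \ref{ass}. It requires that $\Omega$ is smooth with $2\le n\le7$ or a convex polygon, that $\nabla f(\bar u)\in C^1(\bar\Omega)$ at the stationary point $\bar u$, and that the Hessian of $f$ at $\bar u$ has a continuous kernel. This covers tracking problems for semilinear elliptic equations with $n\le3$, among them Examples 1 and 2 in \cite[Section 5]{NW}. It excludes denoising problems and $L^2$ control costs. The results are the following.
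\begin{enumerate}[label=(\Alph*)]
\item Quadratic growth in $L^1(\Omega)$ holds at $\bar u$ if and only if $\bar u$ takes finitely many values, the boundaries of its level sets are strictly stable hypersurfaces, and an explicit quadratic form is positive on the critical directions. It is also equivalent to local optimality together with an error bound for approximately stationary points. See Theorem \ref{thm:nogap}.
\item Under these conditions, the stationary points $u_k$ of the subproblems of \cite{NW} near $\bar u$ satisfy
\[
\|u_k-\bar u\|_{L^1(\Omega)}\le C\big(\epsilon_k^{1/3}+\rho_k^{-1}\big).
\]
No coupling of the parameters is needed. The reverse inequality holds, with another constant, whenever $\bar u$ is neither constant nor stationary for the problem without bounds. See Theorem \ref{thm:rate}.
\end{enumerate}

In (A), the piecewise constant structure is a consequence of quadratic growth and is not assumed. Neither result needs strict complementarity. The linearized problem may have a continuum of solutions, with degenerate interfaces away from those of $\bar u$.

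Both proofs work with level sets. For (A), we show that most level sets of a competitor are close to graphs over the interfaces of $\bar u$, and that the others form a compact remainder. For (B), a comparison of objective values is too coarse. The smoothing changes the objective by $O(\sqrt\epsilon)$, and together with quadratic growth this leads only to the order $\epsilon^{1/4}$. We show that most of this defect is carried by a small set of levels, which can be discarded. This rests on the construction of thin layers between almost optimal sets in Lemma \ref{lem:layer}.

Second-order conditions for control problems in $BV$ were obtained in \cite{CKK} for controls depending on time, and in \cite{CK} in several dimensions, with a gap between the necessary and the sufficient conditions. The theory of no-gap conditions with measures as directions is due to Christof and G.~Wachsmuth \cite{CW} and D.~and G.~Wachsmuth \cite{WW}. We follow their pattern of proof, which asks for a second subderivative and a non-degeneracy property. G.~Wachsmuth and Walter \cite{WWa} established both for the norm of measures. Their result is the natural counterpart of (A) for $n=1$, where interfaces are points; see also \cite{HMNV}.

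In several dimensions, the closest work is that of De Castro, Duval and Petit \cite{DDP}. For linear inverse problems in the plane, they obtain stable recovery of a piecewise constant function from strict stability and a form of strict complementarity. Related assumptions yield linear convergence of a conditional gradient method in \cite{CIW}. For a single set, it is known that strict stability implies quadratic growth \cite{AFM,JP}, and the method of replacing competitors by almost minimal sets goes back to \cite{CL,AFM}. We know of no earlier geometric characterization of quadratic growth for \eqref{P} with $n\ge2$. Convergence of smoothing schemes of the above type is proven in \cite{NW} and, for a convex problem, in \cite{HM}, but their order is not determined there.

The paper is organized as follows. Section \ref{sec2} contains the assumptions and the required facts on level sets. In Section \ref{sec3} we compute the second subderivative of the total variation and prove (A). Section \ref{sec4} is devoted to (B). An explicit example in Section \ref{sec5} illustrates both results.

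\section{Preliminaries and Background}\label{sec2}

\paragraph{Notation.}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(g,h):=\int_\Omega gh\dx$. The pairing of $C(\bar\Omega)$ with the space of measures $\mathcal M(\bar\Omega)$ is $\langle\cdot,\cdot\rangle$. Subsets of $\Omega$ are measurable and are identified with their characteristic functions. The relative perimeter is $P(E):=\TV{\chi_E}$. We set $I:=(u_a,u_b)$ and $G:=\TV{\cdot}+\delta_{U_{ad}}$, and $\proj$ is the pointwise projection onto $\bar I$. For $\eta\ge0$, the relation $g\in\partial_\eta G(u)$ means that $G(u)<\infty$ and
\[
G(v)\ge G(u)+(g,v-u)-\eta\qquad\forall v\in L^2(\Omega).
\]
We write $\partial G:=\partial_0G$ and call $u$ stationary if $-\nabla f(u)\in\partial G(u)$. Local optimality refers to $L^1(\Omega)$. On $U_{ad}$, this topology agrees with that of $L^2(\Omega)$.

\subsection{Standing assumption}

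The following conditions are in force throughout the paper.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega$ is bounded, open and connected. Either $2\le n\le7$ and $\partial\Omega$ is of class $C^\infty$, or $n=2$ and $\Omega$ is a convex polygon.
\item $f:L^2(\Omega)\to\R$ is of class $C^1$, weakly lower semicontinuous and bounded below.
\item $\bar u$ is stationary, and $w:=-\nabla f(\bar u)$ belongs to $C^1(\bar\Omega)$.
\item\label{A4} There is $K\in C(\bar\Omega\times\bar\Omega)$ such that $(B\mu)(x):=\int_{\bar\Omega}K(x,x')\,\mathrm d\mu(x')$ satisfies
\[
\|\nabla f(u)-\nabla f(\bar u)-B(u-\bar u)\|_\infty=o(\|u-\bar u\|_1)\quad\text{as }u\to\bar u\text{ in }L^2(\Omega).
\]
\end{enumerate}
\end{assumption}

By the Arzel\`a--Ascoli theorem, $\mu_k\wstar\mu$ in $\mathcal M(\bar\Omega)$ implies $B\mu_k\to B\mu$ uniformly. Let
\[
D(u):=G(u)-G(\bar u)-(w,u-\bar u)\ge0.
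\]
Integrating \ref{A4} along segments, we find for $u=\bar u+h\in U_{ad}\cap BV(\Omega)$
\begin{equation}\label{taylor}
J(u)-J(\bar u)=D(u)+\tfrac12(Bh,h)+o(\|h\|_1^2).
\end{equation}

\begin{example}\label{ex:pde}
Let $n\le3$, $\beta>0$, $y_d\in L^\infty(\Omega)$, and $\gamma\in C^2(\R)$ with $\gamma'\ge0$. Set $f(u):=\frac1{2\beta}\|y_u-y_d\|_2^2$. Here $y_u$ and the adjoint state $p_u$ are the solutions in $H^1_0(\Omega)$ of
\[
-\Delta y_u+\gamma(y_u)=u,\qquad -\Delta p_u+\gamma'(y_u)p_u=y_u-y_d .
\]
It is standard that (A2) holds, that $\nabla f(u)=p_u/\beta$, and that $y_u,p_u\in C(\bar\Omega)$ depend continuously on $u\in L^2(\Omega)$. Moreover $p_u\in W^{2,q}(\Omega)\subset C^1(\bar\Omega)$ for some $q>n$.

To check \ref{A4}, let $\bar y,\bar p$ belong to $\bar u$, and put $h:=u-\bar u$, $S:=(-\Delta+\gamma'(\bar y))^{-1}$, $M:=1-\gamma''(\bar y)\bar p$. The operators $(-\Delta+c)^{-1}$ with $0\le c\in L^\infty(\Omega)$ are uniformly bounded from $L^2$ to $L^\infty$, and by duality from $L^1$ to $L^2$. Hence $\|y_u-\bar y\|_2\le C\|h\|_1$ and $\|y_u-\bar y-Sh\|_2\le C\|h\|_1^2$. Subtracting the adjoint equations gives
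\[
p_u-\bar p=S\big[(M+o(1))(y_u-\bar y)\big],
\]
where $o(1)$ is uniform on $\Omega$. So the expansion in \ref{A4} holds with $B=\beta^{-1}SMS$. Since $S$ maps $L^2(\Omega)$ into a H\"older space, we have $(Sg)(x)=(e_x,g)$ with a continuous map $x\mapsto e_x\in L^2(\Omega)$. Thus $B$ has the continuous kernel $\beta^{-1}(Me_x,e_{x'})$.
\end{example}

\subsection{Level sets}

Let $m$ be the minimum of $P(E)-\int_Ew\dx$ over all $E\subset\Omega$. For $v:\Omega\to[0,1]$ we define
\[
F(v):=\TV{v}-(w,v)-m,\qquad F(E):=F(\chi_E),\qquad \LL:=\{E\subset\Omega:\ F(E)=0\}.
\]
The functional $F$ is convex, and its sublevel sets are compact in $L^1(\Omega)$. By the coarea formula, $F\ge0$, and every $u\in U_{ad}$ satisfies
\begin{equation}\label{coarea}
G(u)-(w,u-u_a)=\int_I\big(F(\{u>t\})+m\big)\dt .
\end{equation}
The minimum of this expression is $|I|m$, as $u=u_a+|I|\chi_E$ with $E\in\LL$ shows. By stationarity it is attained at $\bar u$. Together with Jensen's inequality this gives
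\begin{equation}\label{D}
D(u)=\int_IF(\{u>t\})\dt,\qquad D\Big(u_a+\int_Iv_t\dt\Big)\le\int_IF(v_t)\dt
\end{equation}
for $u\in U_{ad}$ and for measurable families $v_t:\Omega\to[0,1]$. In particular, $\{\bar u>t\}\in\LL$ for almost all $t\in I$.

Set $\Lambda:=\|w\|_\infty+1$. We call $V\subset\Omega$ a \emph{$\Lambda$-minimizer} if $P(V)\le P(U)+\Lambda|U\triangle V|$ for all $U\subset\Omega$. Every set in $\LL$ has this property. Given a set $U$ of finite perimeter, let $U^\sharp$ be a minimizer of $V\mapsto F(V)+|V\triangle U|$. Then $U^\sharp$ is a $\Lambda$-minimizer, and
\begin{equation}\label{sharp}
F(U^\sharp)+|U^\sharp\triangle U|\le F(U).
\end{equation}

\subsection{Regularity and second variation}

We denote by $\Gamma_E$ the closure of the reduced boundary of $E$ in $\Omega$, and by $\nu_E$ the outer normal. The following facts from the regularity theory are known.

\begin{proposition}\label{prop:reg}
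Let $E\in\LL$.
\begin{enumerate}[label=(\arabic*)]
\item $\Gamma_E$ is a compact, possibly empty, $C^2$-hypersurface with boundary $\Gamma_E\cap\partial\Omega$. It meets $\partial\Omega$ orthogonally and contains no vertex of $\Omega$.
\item Let $\Lambda$-minimizers $V_j$ converge to $E$ in $L^1(\Omega)$. For large $j$, $\Gamma_{V_j}$ is a $C^1$-hypersurface with boundary on $\partial\Omega$. Moreover $\Gamma_{V_j}\to\Gamma_E$ in the Hausdorff distance, and $\nu_{V_j}(x_j)\to\nu_E(x)$ whenever $\Gamma_{V_j}\ni x_j\to x$. If $\Gamma_E=\emptyset$, then $V_j=E$ for large $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
For interior points see \cite[Chapters 21, 26, 28]{Maggi}. The corresponding local results at smooth boundary points are in \cite{Gr,DPM} and \cite[Section 3]{JP}. There are no singular boundary points for $n\le7$, because a tangent cone reflects to a minimizing cone in $\R^n$. The mean curvature of $\Gamma_E$ is $w\in C^1(\bar\Omega)$, so Schauder estimates give $C^2$-regularity up to the boundary.

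At a vertex of a convex polygon, a tangent cone minimizes the relative perimeter in a sector of opening less than $\pi$. Its boundary consists of rays. Two neighboring rays could be shortened by a chord. A single ray would make an acute angle with one side and could be shortened as well. So the cone is trivial. By the density estimates, a neighborhood of the vertex is free of $\Gamma_E$, and of $\Gamma_{V_j}$ for large $j$.
\end{proof}

Fix $E\in\LL$ and write $\Gamma=\Gamma_E$, $\nu=\nu_E$. Consider a vector field that is tangent to $\partial\Omega$ and has normal component $\varphi$ on $\Gamma$. Since $E$ is critical, the second variation of $F$ along its flow is
\begin{equation}\label{Q}
Q_E(\varphi):=\int_\Gamma|\nabla_\Gamma\varphi|^2-\big(|A_\Gamma|^2+\partial_\nu w\big)\varphi^2\dH^{n-1}-\int_{\Gamma\cap\partial\Omega}A_{\partial\Omega}(\nu,\nu)\,\varphi^2\dH^{n-2},
\end{equation}
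see \cite{SZ,JP}. Here $A_\Gamma$ and $A_{\partial\Omega}$ are the second fundamental forms, with $A_{\partial\Omega}\ge0$ for convex $\Omega$. The embedding of $H^1(\Gamma)$ into $L^2(\Gamma)$ and the trace map are compact, so Ehrling's lemma yields
\begin{equation}\label{garding}
Q_E(\varphi)\ge\tfrac12\|\varphi\|_{H^1(\Gamma)}^2-C\|\varphi\|_{L^1(\Gamma)}^2 .
\end{equation}
We call $E$ \emph{strictly stable} if $Q_E(\varphi)>0$ for all $\varphi\in H^1(\Gamma)\setminus\{0\}$. By the same compactness, $Q_E$ is then coercive. If $\Gamma=\emptyset$, then $H^1(\Gamma)=\{0\}$ and $E$ is strictly stable.

Next we introduce coordinates near $\Gamma$. By orthogonality and a partition of unity, there is a smooth vector field $X$ that is tangent to $\partial\Omega$, vanishes near the vertices, and satisfies $X\cdot\nu>0$ on $\Gamma$. Let $\Phi_s$ be its flow, and set
\[
\Theta(x,s):=\Phi_{s/(X\cdot\nu)(x)}(x).
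\]
For small $\sigma>0$, this is a $C^1$-diffeomorphism of $\Gamma\times[-\sigma,\sigma]$ onto a neighborhood of $\Gamma$ in $\bar\Omega$. Its Jacobian equals $1$ at $s=0$, and $E$ corresponds to $s<0$. For $\|\varphi\|_{C^1(\Gamma)}<\sigma$, let $E^\varphi$ be the set that is given by $s<\varphi(x)$ in this neighborhood and agrees with $E$ elsewhere. We put $\FF(\varphi):=F(E^\varphi)$.

\begin{lemma}\label{lem:chart}
The function $\FF$ is of class $C^2$ near $0\in C^1(\Gamma)$. Let $\zeta\in C(\bar\Omega)$. As $\|\varphi\|_{C^1}\to0$,
\begin{gather}
\FF''(\varphi)[\xi,\xi]=Q_E(\xi)+o(1)\|\xi\|_{H^1}^2,\qquad
\FF(\varphi)=\tfrac12Q_E(\varphi)+o(\|\varphi\|_{H^1}^2),\label{exp1}\\
(\zeta,\chi_{E^\varphi}-\chi_E)=\int_\Gamma\zeta\varphi\dH^{n-1}+o(\|\varphi\|_{L^1}),\qquad
|E^\varphi\triangle E|=(1+o(1))\|\varphi\|_{L^1}.\label{exp2}
\end{gather}
If $\Lambda$-minimizers $V_j$ converge to $E$ in $L^1(\Omega)$, then $V_j=E^{\varphi_j}$ for large $j$, with $\varphi_j\to0$ in $C^1(\Gamma)$.
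\end{lemma}
\begin{proof}
By the area formula, $\FF(\varphi)=\int_\Gamma L(x,\varphi,\nabla_\Gamma\varphi)\dH^{n-1}$. The flow is smooth, and $\nu$ and $w$ are of class $C^1$. Therefore $L$ and its derivatives up to order two in the last two arguments are continuous. This gives \eqref{exp1} with $\FF''(0)$ in place of $Q_E$, since $\FF(0)=0$ and $\FF'(0)=0$ by minimality.

Let $\varphi=(X\cdot\nu)\psi$ with $\psi\in C^2(\Gamma)$, and extend $\psi$ near $\Gamma$ as a constant along the trajectories of $X$. Then $E^{s\varphi}$ is obtained from $E$ by the flow of $\psi X$. Hence $\FF''(0)[\varphi,\varphi]=Q_E(\varphi)$, and by density this holds for all $\varphi$. The expansions \eqref{exp2} follow from the transformation formula for $\Theta$.

By Proposition \ref{prop:reg}, we have $X\cdot\nu_{V_j}>0$ on $\Gamma_{V_j}$ for large $j$, and $V_j$ agrees with $E$ outside a shrinking neighborhood of $\Gamma$. So each curve $\Theta(x,\cdot)$ crosses $\Gamma_{V_j}$ exactly once. The last claim follows from the implicit function theorem and the convergence of the normals.
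\end{proof}

\section{Second-order optimality conditions}\label{sec3}

\subsection{Estimates for a single level set}

We begin with the behavior of $F$ near a strictly stable set. The first estimate below is of the type proven in \cite{AFM,JP}. For the second one, we define
\[
Q_E^*(\zeta):=\sup_{\varphi\in H^1(\Gamma_E)}\Big(2\int_{\Gamma_E}\zeta\varphi\dH^{n-1}-Q_E(\varphi)\Big)\ge0,\qquad\zeta\in C(\bar\Omega).
\]

\begin{lemma}\label{lem:single}
Let $E\in\LL$ be strictly stable. Then there are $c,r>0$ such that all sets $U$ with $|U\triangle E|\le r$ satisfy
\begin{equation}\label{setgrowth}
F(U)\ge c|U\triangle E|^2 .
\end{equation}
Moreover, for each $\zeta\in C(\bar\Omega)$ and uniformly in these sets,
\begin{equation}\label{setdual}
F(U)-s(\zeta,\chi_U-\chi_E)\ge-\tfrac{s^2}2Q_E^*(\zeta)+o(s^2)\quad\text{as }s\searrow0 .
\end{equation}
\end{lemma}
\begin{proof}
If \eqref{setgrowth} fails, there are sets $U_j$ with $0<\delta_j:=|U_j\triangle E|\to0$ and $F(U_j)=o(\delta_j^2)$. By \eqref{sharp}, we have $F(U_j^\sharp)=o(\delta_j^2)$ and $|U_j^\sharp\triangle E|/\delta_j\to1$. Lemma \ref{lem:chart} gives $U_j^\sharp=E^{\varphi_j}$. By coercivity, $F(U_j^\sharp)\ge c\|\varphi_j\|_{H^1}^2\ge c'\delta_j^2$, a contradiction.

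For \eqref{setdual}, it suffices to consider sets $U_s$ for which the left-hand side is not positive. Then \eqref{setgrowth} gives $|U_s\triangle E|\le Cs$, and so $F(U_s)\le Cs^2$. If $s\|\zeta\|_\infty\le1$, replacing $U_s$ by $U_s^\sharp$ does not increase the left-hand side, due to \eqref{sharp}. Again $U_s^\sharp=E^{\varphi_s}$ with $\varphi_s\to0$ in $C^1$, and $\|\varphi_s\|_{H^1}\le Cs$ by coercivity. For $U_s^\sharp$, the left-hand side equals
\[
\tfrac12Q_E(\varphi_s)-s\int_{\Gamma_E}\zeta\varphi_s\dH^{n-1}+o(s^2),
\]
and the claim follows from the definition of $Q_E^*$.
\end{proof}

\subsection{The second subderivative}

In this subsection, $\bar u$ takes finitely many values up to a null set. Then $I$ splits into intervals $I_1,\dots,I_N$ of lengths $c_i>0$, on which $\{\bar u>t\}$ equals a set $E_i\in\LL$. Thus
\begin{equation}\label{step}
\bar u=u_a+\sum_{i=1}^Nc_i\chi_{E_i}.
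\end{equation}
The sets $\Omega$ and $\emptyset$ may occur among the $E_i$. We write $\Gamma_i:=\Gamma_{E_i}$ and $Q_i:=Q_{E_i}$, and we introduce
\[
\CC:=\{\theta(\tilde u-\bar u):\ \theta\ge0,\ D(\tilde u)=0\},\qquad \VV:=\prod_{i=1}^NH^1(\Gamma_i).
\]
By \eqref{D}, the condition $D(\tilde u)=0$ says that $\tilde u\in U_{ad}$ and that almost all of its level sets $\{\tilde u>t\}$, $t\in I$, lie in $\LL$. So the cone $\CC$ describes changes of the jump heights and the creation of new level sets, while $\VV$ describes displacements of the interfaces. For $(v,\varphi)\in\CC\times\VV$ we set
\[
\mu(v,\varphi):=v\dx+\sum_{i=1}^Nc_i\varphi_i\,\HH^{n-1}|_{\Gamma_i},\qquad
\QQ(\varphi):=\sum_{i=1}^Nc_iQ_i(\varphi_i).
\]

\begin{proposition}\label{prop:sub}
Let $\bar u$ have the form \eqref{step}, and let $0<s_k\to0$. For $u_k\in U_{ad}$ write $h_k:=(u_k-\bar u)/s_k$.
\begin{enumerate}[label=(\arabic*)]
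\item For each $(v,\varphi)\in\CC\times\VV$ there are $u_k$ with $h_k\wstar\mu(v,\varphi)$ and $\limsup D(u_k)/s_k^2\le\frac12\QQ(\varphi)$.
\end{enumerate}
Suppose in addition that all $E_i$ are strictly stable, and let $(u_k)$ be any sequence with $h_k\wstar\mu$.
\begin{enumerate}[label=(\arabic*),start=2]
\item If $D(u_k)/s_k^2$ is bounded, then there is $(v,\varphi)\in\CC\times\VV$ with $\mu=\mu(v,\varphi)$ and $\frac12\QQ(\varphi)\le\liminf D(u_k)/s_k^2$.
\item If $\mu=0$ and $D(u_k)/s_k^2\to0$, then $\|h_k\|_1\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $v=\theta(\tilde u-\bar u)$ with $D(\tilde u)=0$. Choose $\varphi_{k,i}\in C^1(\Gamma_i)$ with $\varphi_{k,i}\to\varphi_i$ in $H^1(\Gamma_i)$ and $s_k\|\varphi_{k,i}\|_{C^1}\to0$. For large $k$, set $E_{k,i}:=E_i^{s_k\varphi_{k,i}}$ and
\[
u_k:=(1-\theta s_k)\Big(u_a+\sum_ic_i\chi_{E_{k,i}}\Big)+\theta s_k\tilde u .
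\]
By convexity and \eqref{D}, $D(u_k)\le\sum_ic_iF(E_{k,i})$. Both claims now follow from Lemma \ref{lem:chart}.

(2) We pass to a subsequence that realizes the limit inferior, and extract further subsequences as needed. Let $r$ be admissible in Lemma \ref{lem:single} for all $E_i$. With $U_{k,t}:=\{u_k>t\}$, we split $I_i$ into
\[
N_{k,i}:=\{t\in I_i:\ |U_{k,t}\triangle E_i|\le r\},\qquad T_{k,i}:=I_i\setminus N_{k,i}.
\]
Accordingly $h_k=\sum_i(h'_{k,i}+h''_{k,i})$, where
\[
h'_{k,i}:=\frac1{s_k}\int_{N_{k,i}}(\chi_{U_{k,t}}-\chi_{E_i})\dt,\qquad
h''_{k,i}:=\frac1{s_k}\int_{T_{k,i}}(\chi_{U_{k,t}}-\chi_{E_i})\dt .
\]
We have $\sum_i\int_{I_i}|U_{k,t}\triangle E_i|\dt=\|u_k-\bar u\|_1\le Cs_k$. So we may assume $h'_{k,i}\wstar\mu_i$ and $|T_{k,i}|/s_k\to\theta_i<\infty$.

If $\theta_i=0$, then $h''_{k,i}\to0$ in $L^1(\Omega)$, and we put $v_i:=\chi_{E_i}$. If $\theta_i>0$, let $v_{k,i}$ be the mean of $\chi_{U_{k,t}}$ over $T_{k,i}$. By convexity, $F(v_{k,i})\le D(u_k)/|T_{k,i}|\to0$. Hence $v_{k,i}\to v_i$ in $L^1(\Omega)$ with $F(v_i)=0$. Altogether,
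\begin{equation}\label{far}
\sum_ih''_{k,i}\to v:=\sum_i\theta_i(v_i-\chi_{E_i})\quad\text{strongly in }L^1(\Omega).
\end{equation}
For small $s>0$, \eqref{D} shows that $D$ vanishes at $\bar u+sv=u_a+\sum_i\big((c_i-s\theta_i)\chi_{E_i}+s\theta_iv_i\big)$. Thus $v\in\CC$.

For the remaining levels, we integrate \eqref{setdual} over $N_{k,i}$ and obtain
\[
\liminf_{k\to\infty}\frac1{s_k^2}\int_{N_{k,i}}F(U_{k,t})\dt\ge\langle\zeta,\mu_i\rangle-\frac{c_i}2Q_i^*(\zeta)\qquad\forall\zeta\in C(\bar\Omega).
\]
Consider the functional on $\mathcal M(\bar\Omega)$ that equals $\frac{c_i}2Q_i(\varphi_i)$ at $c_i\varphi_i\HH^{n-1}|_{\Gamma_i}$, $\varphi_i\in H^1(\Gamma_i)$, and is $+\infty$ elsewhere. It is convex, its sublevel sets are compact by coercivity, and its conjugate is $\frac{c_i}2Q_i^*$. By the Fenchel--Moreau theorem, its value at $\mu_i$ is the supremum of the right-hand side over $\zeta$. Hence $\mu_i=c_i\varphi_i\HH^{n-1}|_{\Gamma_i}$ for some $\varphi_i\in H^1(\Gamma_i)$. Summing over $i$ and using \eqref{D} proves (2).

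(3) By \eqref{setgrowth} and the Cauchy--Schwarz inequality, $\|h'_{k,i}\|_1\le C\sqrt{D(u_k)}/s_k\to0$. In view of \eqref{far}, every subsequence of $(h_k)$ has a strongly convergent subsequence. Its limit must be $\mu=0$.
\end{proof}

In the terminology of \cite{WW}, parts (1) and (2) show that, in the strictly stable case, the weak-star second subderivative of $G$ at $\bar u$ for $w$ is $\mu\mapsto\inf\{\QQ(\varphi):\ \mu=\mu(v,\varphi)\}$. Part (3) is the non-degeneracy condition.

\subsection{Characterization of quadratic growth}

We now drop the assumption that $\bar u$ takes finitely many values and state the first main result.

\begin{theorem}\label{thm:nogap}
Let Assumption \ref{ass} hold. Then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are $\kappa,R>0$ such that
\begin{equation}\label{growth}
J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_1^2\qquad\text{for all }u\in U_{ad}\text{ with }\|u-\bar u\|_1\le R.
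\end{equation}
\item The following three conditions hold:
\begin{enumerate}[label=(S\arabic*)]
\item $\bar u$ takes finitely many values, so that it has the form \eqref{step};
\item each of the sets $E_1,\dots,E_N$ is strictly stable;
\item $\QQ(\varphi)+\langle B\mu(v,\varphi),\mu(v,\varphi)\rangle>0$ for all $(v,\varphi)\in(\CC\times\VV)\setminus\{0\}$.
\end{enumerate}
\item $\bar u$ is locally optimal, and there are $C,R>0$ such that
\begin{equation}\label{errorbound}
\|u-\bar u\|_1\le C\big(\|\xi\|_\infty+\sqrt\eta\big)
\end{equation}
whenever $\|u-\bar u\|_1\le R$, $\xi\in L^\infty(\Omega)$, $\eta\ge0$ and $\xi-\nabla f(u)\in\partial_\eta G(u)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) $\Rightarrow$ (S1). Partition $\Omega$ into finitely many sets $A_1,\dots,A_L$ on which $K(x,\cdot)$ oscillates by at most $\kappa$, for every $x$. If $h$ has integral zero over each $A_l$, then $(Bh,h)\le\kappa\|h\|_1^2$.

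Suppose that the essential range of $\bar u$ contains $L+1$ points of $I$. Take hat functions at these points with disjoint supports in $I$. Their compositions with $\bar u$ are linearly independent. So for some linear combination $\phi$, the function $h:=\phi(\bar u)$ is non-zero and has integral zero over each $A_l$. For small $s$, the map $t\mapsto t+s\phi(t)$ is an increasing bi-Lipschitz bijection of $\bar I$. Hence $\bar u+sh$ has the same level sets as $\bar u$, and $D(\bar u+sh)=0$. Now \eqref{taylor} and \eqref{growth} give $(Bh,h)\ge2\kappa\|h\|_1^2$, a contradiction.

(a) $\Rightarrow$ (S2). We split a jump into two halves that move in opposite directions. For $\varphi\in C^1(\Gamma_i)$ and small $s>0$, let
\[
u_s:=\bar u+\frac{c_i}2\big(\chi_{E_i^{s\varphi}}-\chi_{E_i}\big)+\frac{c_i}2\big(\chi_{E_i^{-s\varphi}}-\chi_{E_i}\big)\in U_{ad},\qquad h_s:=\frac{u_s-\bar u}s.
\]
The two differences are non-zero on disjoint sets. By \eqref{exp2}, $h_s\wstar0$ and $\|h_s\|_1\to c_i\|\varphi\|_{L^1}$. By \eqref{D} and \eqref{exp1}, $D(u_s)\le\frac12c_is^2Q_i(\varphi)+o(s^2)$. As $(Bh_s,h_s)\to0$, we infer from \eqref{taylor} and \eqref{growth} that $Q_i(\varphi)\ge2\kappa c_i\|\varphi\|_{L^1}^2$. This extends to $H^1(\Gamma_i)$ by density.

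(a) $\Rightarrow$ (S3). Let $\mu=\mu(v,\varphi)$, and insert the sequence from Proposition \ref{prop:sub}(1) into \eqref{growth}. We obtain $\QQ(\varphi)+\langle B\mu,\mu\rangle\ge2\kappa\|\mu\|_{\mathcal M(\bar\Omega)}^2$. This settles the case $\mu\ne0$. If $\mu=0$, its absolutely continuous part $v$ vanishes. Then $\varphi\ne0$, and (S2) applies.

(b) $\Rightarrow$ (a). Otherwise there are $u_k\in U_{ad}$ with $0<s_k:=\|u_k-\bar u\|_1\to0$ and $J(u_k)\le J(\bar u)+s_k^2/k$. We may assume $h_k:=(u_k-\bar u)/s_k\wstar\mu$. By \eqref{taylor},
\[
\limsup_{k\to\infty}D(u_k)/s_k^2\le-\tfrac12\langle B\mu,\mu\rangle .
\]
Proposition \ref{prop:sub}(2) and (S3) force $\mu=0$, so $D(u_k)/s_k^2\to0$. Then Proposition \ref{prop:sub}(3) contradicts $\|h_k\|_1=1$.

(b) $\Rightarrow$ (c). Local optimality has just been shown. If the error bound fails, there are $u_k$ and $g_k=\xi_k-\nabla f(u_k)\in\partial_{\eta_k}G(u_k)$ with
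\[
0<s_k:=\|u_k-\bar u\|_1\to0,\qquad\|\xi_k\|_\infty=o(s_k),\qquad\eta_k=o(s_k^2).
\]
Again let $h_k\wstar\mu$. By \ref{A4}, $(g_k-w)/s_k\to-B\mu$ in $L^\infty(\Omega)$. The subgradient inequality reads
\[
D(u_k)\le D(\tilde u)+(g_k-w,u_k-\tilde u)+\eta_k\qquad\forall\tilde u\in U_{ad}.
\]
The choice $\tilde u=\bar u$ gives $\limsup D(u_k)/s_k^2\le-\langle B\mu,\mu\rangle$. So Proposition \ref{prop:sub}(2) provides a pair $(v,\varphi)$. For $\theta\in(0,1)$, we next take for $\tilde u$ the sequence from Proposition \ref{prop:sub}(1) that belongs to $(\theta v,\theta\varphi)$. This yields
\[
\tfrac12\QQ(\varphi)\le\tfrac{\theta^2}2\QQ(\varphi)-(1-\theta)\langle B\mu,\mu\rangle .
\]
Dividing by $1-\theta$ and letting $\theta\nearrow1$, we find $\QQ(\varphi)+\langle B\mu,\mu\rangle\le0$. Hence $\mu=0$ by (S3), and we reach the same contradiction as before.

(c) $\Rightarrow$ (a). This is a standard perturbation argument, cf.\ \cite{DMN}. Let $\bar u$ be optimal in the intersection of $U_{ad}$ with a closed $L^1$-ball around $\bar u$. If (a) fails, take $u_k$ and $s_k$ as in the proof of (b) $\Rightarrow$ (a). By the direct method, $J+\frac{2s_k}k\|\cdot-u_k\|_1$ has a minimizer $\hat u_k$ in this intersection. Comparison with $u_k$ gives $\|\hat u_k-u_k\|_1\le s_k/2$. So $\hat u_k$ lies in the interior of the ball for large $k$. Since $\|\cdot\|_1$ is continuous on $L^2(\Omega)$, the sum rule gives $\xi_k-\nabla f(\hat u_k)\in\partial G(\hat u_k)$ with $\|\xi_k\|_\infty\le2s_k/k$. Now \eqref{errorbound} implies $s_k/2\le2Cs_k/k$, which is false for large $k$.
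\end{proof}

We record three consequences. First, \eqref{errorbound} shows that a point of quadratic growth is isolated among all stationary points. Second, if the state equation in Example \ref{ex:pde} is linear, then $\langle B\mu,\mu\rangle=\beta^{-1}\|S\mu\|_2^2$, and (S3) follows from (S2). In this case (S1) and (S2) alone characterize quadratic growth. Third, the norm in \eqref{growth} cannot be replaced by that of $L^q(\Omega)$ with $q>1$, unless $\bar u$ is constant. Indeed, such growth would imply (S1). Moving an interface by $s$ then costs $O(s^2)$, while the distance in $L^q(\Omega)$ is of order $s^{1/q}$.

\section{Convergence order of the penalty scheme}\label{sec4}

We recall the scheme from \cite[Section 3]{NW}. Let $\psi_\epsilon(p):=\sqrt{\epsilon+|p|^2}+\epsilon|p|^2$. Let ${\max}_\rho(x)$ equal $\frac\rho2(x+\frac1{2\rho})^2$ for $|x|\le\frac1{2\rho}$ and $\max(x,0)$ otherwise, and let $M_\rho$ be its primitive that vanishes at $-\infty$. Given $\epsilon_k\searrow0$ and $\rho_k\to\infty$, the iterate $u_k\in H^1(\Omega)$ is a stationary point of
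\[
j_k(u):=f(u)+\int_\Omega\psi_{\epsilon_k}(\nabla u)+\frac1{\rho_k}\Big(M_{\rho_k}(\rho_k(u_a-u))+M_{\rho_k}(\rho_k(u-u_b))\Big)\dx .
\]
With $\lambda_k^a:={\max}_{\rho_k}(\rho_k(u_a-u_k))$ and $\lambda_k^b:={\max}_{\rho_k}(\rho_k(u_k-u_b))$, this means
\begin{equation}\label{EL}
\int_\Omega\psi_{\epsilon_k}'(\nabla u_k)\cdot\nabla\phi+(\lambda_k^b-\lambda_k^a)\phi\dx=-(\nabla f(u_k),\phi)\qquad\forall\phi\in H^1(\Omega).
\end{equation}
We use the following results from \cite[Sections 3.1--3.3]{NW}.

\begin{proposition}\label{prop:NW}
Let $u_k$ solve \eqref{EL}, and let $(\nabla f(u_k))$ be bounded in $L^2(\Omega)$. Then $\|\nabla u_k\|_1\le C$ and $\|u_k-\proj u_k\|_2\le C/\rho_k$ for large $k$. Every subsequence has a further subsequence along which $u_k\to u^*$, $\lambda_k^a\rightharpoonup\lambda^a$ and $\lambda_k^b\rightharpoonup\lambda^b$ in $L^2(\Omega)$. The limit $u^*$ is stationary, and $-\nabla f(u^*)+\lambda^a-\lambda^b\in\partial\TV{\cdot}(u^*)$.
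\end{proposition}

\subsection{Thin layers}

The next lemma provides the test functions for \eqref{EL}. Its second part says that the region between two nearby almost optimal sets can be swept out by almost optimal hypersurfaces. No stability is assumed.

\begin{lemma}\label{lem:layer}
There are $\delta_0\in(0,1)$ and $C>0$ such that the following holds for $0<\delta\le\delta_0$.
\begin{enumerate}[label=(\arabic*)]
\item Let $V$ be a $\Lambda$-minimizer with $F(V)\le\delta_0^2$. Then there is a Lipschitz function $v:\Omega\to[0,1]$ with
\[
F(v)\le F(V)+C\delta^2,\qquad\|\nabla v\|_\infty\le C/\delta,\qquad\|v-\chi_V\|_1\le C\delta .
\]
\item Let $F(U)\le\delta^2$, $F(U')\le\delta^2$ and $|U\triangle U'|\le\delta$. Then there are a Lipschitz function $v:\Omega\to[0,1]$ and a set $Z\subset\Omega$ with
\[
F(v)\le C\delta^2,\qquad\|\nabla v\|_\infty\le C/\delta,\qquad|(U\triangle U')\setminus Z|\le2\delta^2,\qquad\int_Z\frac{\mathrm dx}{|\nabla v|}\le C\delta^2 .
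\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E\in\LL$. By \eqref{garding} and \eqref{exp1}, there is $\sigma_E\in(0,1)$ such that
\begin{equation}\label{twosided}
\tfrac14\|\xi\|_{H^1}^2-C\|\xi\|_{L^1}^2\le\FF''(\varphi)[\xi,\xi]\le C\|\xi\|_{H^1}^2\qquad\text{if }\|\varphi\|_{C^1}<\sigma_E.
\end{equation}
By Lemma \ref{lem:chart}, there is $r_E>0$ such that every $\Lambda$-minimizer within $L^1$-distance $2r_E$ of $E$ has the form $E^\varphi$ with $\|\varphi\|_{C^1}<\sigma_E/8$. Finitely many of the open balls with center $E$ and radius $r_E$ cover the compact set $\LL$. We keep only these centers, so all constants below are uniform. By compactness and lower semicontinuity, these balls contain every set with $F\le\delta_0^2$ if $\delta_0$ is small. We also require $3\delta_0\le r_E$ and $2\delta_0\le\sigma_E$ for each center.

In case (1), put $V':=V$. In case (2), put $V:=U^\sharp$ and $V':=(U')^\sharp$. By \eqref{sharp}, $|V\triangle V'|\le3\delta$. Hence $V=E^\varphi$ and $V'=E^{\varphi'}$ for the same center $E$. If $\Gamma_E=\emptyset$, then $V=V'=E$, and we take $v:=\chi_E$, $Z:=\emptyset$. Let now $\Gamma_E\neq\emptyset$.

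We claim that $\xi:=\varphi-\varphi'$ satisfies $\|\xi\|_{H^1}\le C\delta$. In case (1), $\xi=0$. In case (2), we use $\FF\ge0$ to find a point $\tilde\varphi$ between $\varphi$ and $\varphi'$ with
\[
\tfrac14\FF''(\tilde\varphi)[\xi,\xi]=\FF(\varphi)+\FF(\varphi')-2\FF\big(\tfrac12(\varphi+\varphi')\big)\le2\delta^2 .
\]
Since $\|\xi\|_{L^1}\le C|V\triangle V'|\le C\delta$, the claim follows from \eqref{twosided}.

Set $b:=\sqrt{\delta^2+\xi^2}$. Then $\|b\|_{H^1}\le C\delta$, and $\|\varphi+\theta b\|_{C^1}<\sigma_E$ for $|\theta|\le1$. We define
\[
v:=\frac12\int_{-1}^1\chi_{E^{\varphi+\theta b}}\,\mathrm d\theta,\qquad Z:=\Omega\cap\Theta\big(\{(x,s):\ |s-\varphi(x)|<b(x)\}\big).
\]
By \eqref{twosided}, $\FF(\varphi+\theta b)+\FF(\varphi-\theta b)\le2\FF(\varphi)+C\delta^2$. Convexity of $F$ then gives $F(v)\le F(V)+C\delta^2$. Outside $Z$ we have $v=\chi_V$, and in $Z$
\[
v(\Theta(x,s))=\frac12\Big(1-\frac{s-\varphi(x)}{b(x)}\Big).
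\]
So $v$ is Lipschitz, and $|\nabla v|$ is bounded above and below by positive multiples of $1/b(x)$ in $Z$. This yields $\|\nabla v\|_\infty\le C/\delta$ and $\int_Z|\nabla v|^{-1}\dx\le C\|b\|_{L^2}^2\le C\delta^2$. Moreover $|Z|\le C\delta$. Finally, $V\triangle V'\subset Z$ because $|\xi|<b$. In case (2), \eqref{sharp} therefore gives $|(U\triangle U')\setminus Z|\le2\delta^2$.
\end{proof}

\subsection{A-priori bounds for the level sets of the iterates}

In this subsection, $u_k$ solves \eqref{EL} and $u_k\to\bar u$ in $L^2(\Omega)$. All statements refer to large $k$, constants do not depend on $k$, and we omit the index. We set
\[
d:=\|u-\bar u\|_1,\qquad g:=-\nabla f(u),\qquad z:=\frac{\nabla u}{\sqrt{\epsilon+|\nabla u|^2}},\qquad U_t:=\{u>t\},
\]
as well as $I':=(u_a+\rho^{-2},u_b-\rho^{-2})$ and $F_g(v):=F(v)-(g-w,v)$. Let $V$ minimize $F_g$ among all sets. By \ref{A4},
\begin{equation}\label{gw}
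\|g-w\|_\infty\le Cd .
\end{equation}
Hence $F_g$ and $F$ differ by at most $Cd$, and $V$ is a $\Lambda$-minimizer with $F(V)\le Cd$.

By the coarea formula, the image of the measure $|\nabla u|\dx$ under $u$ has the density $t\mapsto P(U_t)$. Consequently there are non-negative $a,e\in L^1(\R)$ such that, for all Borel sets $T\subset\R$,
\[
\int_Ta\dt=\int_{\{u\in T\}}(1-|z|)|\nabla u|\dx,\qquad\int_Te\dt=\int_{\{u\in T\}}|\nabla u|^2\dx .
\]
The function $a$ is the defect that the smoothing causes at each level. From $|\nabla u|=\sqrt\epsilon\,|z|/\sqrt{1-|z|^2}$ we get
\begin{equation}\label{a}
\int_Ta\dt\le\sqrt\epsilon\int_{\{u\in T\}}\sqrt{1-|z|}\dx\le\sqrt\epsilon\,|\{u\in T\}| .
\end{equation}

\begin{lemma}\label{lem:level}
For almost all $t\in I'$ it holds
\begin{equation}\label{level}
F_g(U_t)-F_g(V)+2\epsilon\,e(t)\le a(t)+C\epsilon^{1/3}(\epsilon^{1/3}+d).
\end{equation}
In addition, every Lipschitz function $v:\Omega\to[0,1]$ satisfies
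\begin{equation}\label{flux}
\int_\Omega(1-|z|)|\nabla v|\dx\le F(v)+C\big(d+\sqrt\epsilon+\epsilon\|\nabla v\|_\infty\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $[t,t+\tau]\subset I'$, and test \eqref{EL} with $\phi:=\min(1,\max(u-t,0)/\tau)-v$. Where $\lambda^b>0$, we have $u>t+\tau$ and $\phi\ge0$. Where $\lambda^a>0$, we have $u<t$ and $\phi\le0$. So the multiplier term is non-negative. Note that $\psi_\epsilon'(\nabla u)=z+2\epsilon\nabla u$. If $t$ is a Lebesgue point of $a$, $e$ and $t\mapsto P(U_t)$, the limit $\tau\searrow0$ gives
\[
P(U_t)-a(t)+2\epsilon\,e(t)-\int_\Omega(z+2\epsilon\nabla u)\cdot\nabla v\dx\le(g,\chi_{U_t}-v).
\]
As $\|\nabla u\|_1\le C$ by Proposition \ref{prop:NW}, it follows that
\[
F_g(U_t)+2\epsilon\,e(t)+\int_\Omega(1-|z|)|\nabla v|\dx\le F_g(v)+a(t)+C\epsilon\|\nabla v\|_\infty .
\]
To obtain \eqref{level}, we insert the function from Lemma \ref{lem:layer}(1) with $\delta=\epsilon^{1/3}$ and use \eqref{gw}. To obtain \eqref{flux}, we choose $t$ with $a(t)\le C\sqrt\epsilon$, which is possible by \eqref{a}, and use $F(U_t)\ge0$ and \eqref{gw}.
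\end{proof}

The bound $\int a\dt\le C\sqrt\epsilon$ would lead only to the order $\epsilon^{1/4}$. The following lemma improves it after a small set of levels has been removed.

\begin{lemma}\label{lem:good}
Suppose $d\ge\epsilon^{1/3}$. Then there is a measurable set $T\subset I'$ with
\[
|I'\setminus T|\le C\sqrt{\epsilon/d},\qquad\int_Ta\dt\le C\sqrt{\epsilon d}.
\]
\end{lemma}
\begin{proof}
Let $T(\delta):=\{t\in I':\ F(U_t)\le\delta^2\}$. We first show
\begin{equation}\label{Tdelta}
\int_{T(\delta)}a\dt\le C\sqrt\epsilon\,\delta\qquad\forall\delta\ge\sqrt d .
\end{equation}
For $\delta>\delta_0$ this follows from \eqref{a}. Let $\delta\le\delta_0$. We divide $T(\delta)$ into at most $C/\delta$ classes according to the integer part of $|U_t|/\delta$. If $t<t'$ are in the same class, Lemma \ref{lem:layer}(2) applies to $U_t$ and $U_{t'}$ and provides $v$ and $Z$. Since $\epsilon^{1/3}\le d\le\delta^2$, the right-hand side of \eqref{flux} is at most $C\delta^2$. By the Cauchy--Schwarz inequality,
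\[
\int_{U_t\setminus U_{t'}}\sqrt{1-|z|}\dx\le2\delta^2+\Big(\int_\Omega(1-|z|)|\nabla v|\dx\Big)^{1/2}\Big(\int_Z\frac{\mathrm dx}{|\nabla v|}\Big)^{1/2}\le C\delta^2 .
\]
By \eqref{a}, the integral of $a$ over $(t,t')$ is at most $C\sqrt\epsilon\,\delta^2$. Letting $t$ and $t'$ tend to the infimum and supremum of the class, we get the same bound for the whole class. Summation over the classes gives \eqref{Tdelta}.

From \eqref{level} and \eqref{gw} we have $F(U_t)\le a(t)+C_1d$ for almost all $t\in I'$, with some $C_1\ge1$. Let $\tau_j:=2^j\sqrt{2C_1d}$ for $j\ge0$. Then $a\ge\tau_j^2/2$ almost everywhere on $T(\tau_{j+1})\setminus T(\tau_j)$. By \eqref{Tdelta}, this set has measure at most $C\sqrt\epsilon/\tau_j$. Summing over $j$ shows that $T:=T(\tau_0)$ has both properties.
\end{proof}

\subsection{Convergence of iterates}

We can now prove the second main result.

\begin{theorem}\label{thm:rate}
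Let Assumption \ref{ass} and the equivalent conditions of Theorem \ref{thm:nogap} hold. Then there is $R>0$ with the following property. Let $\epsilon_k\searrow0$ and $\rho_k\to\infty$. For large $k$, equation \eqref{EL} has a solution with $\|u_k-\bar u\|_2\le R$. For every sequence of such solutions there are $c,C>0$ such that, for large $k$:
\begin{enumerate}[label=(\arabic*)]
\item $\|u_k-\bar u\|_1\le C(\epsilon_k^{1/3}+\rho_k^{-1})$;
\item $\|u_k-\bar u\|_1\ge c\,\epsilon_k^{1/3}$, provided that $\bar u$ is not constant;
\item $\|u_k-\bar u\|_1\ge c\,\rho_k^{-1}$, provided that $-\nabla f(\bar u)\notin\partial\TV{\cdot}(\bar u)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $R$ so small that, in the closed $L^2$-ball of radius $R$ around $\bar u$, the gradient $\nabla f$ is bounded and \eqref{growth} and \eqref{errorbound} apply.

\emph{Existence.} By the direct method, $j_k$ has a minimizer $u_k\in H^1(\Omega)$ in this ball. For $v\in H^1(\Omega)\cap U_{ad}$ we have $j_k(v)\to J(v)$. By smooth approximation and truncation, there are such $v$ arbitrarily close to $\bar u$ with $J(v)$ arbitrarily close to $J(\bar u)$. Hence $\limsup j_k(u_k)\le J(\bar u)$. On the other hand, $j_k(u)\ge J(u)+\frac{\rho_k}2\|u-\proj u\|_2^2$. So $(u_k)$ is precompact in $L^2(\Omega)$, and its limit points are feasible with objective value at most $J(\bar u)$. By \eqref{growth}, $u_k\to\bar u$. Thus $u_k$ is eventually an interior point of the ball and solves \eqref{EL}.

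Now let $(u_k)$ be any sequence of solutions in the ball. By \eqref{errorbound}, $\bar u$ is the only stationary point there. Proposition \ref{prop:NW} therefore gives $u_k\to\bar u$ in $L^2(\Omega)$, and we may use the previous subsection and its notation.

(1) Suppose that $\epsilon^{1/3}+\rho^{-1}=o(d)$ along a subsequence. With $T$ from Lemma \ref{lem:good}, we replace the level sets outside $T$ by $V$:
\[
\hat u:=u_a+\int_T\chi_{U_t}\dt+|I\setminus T|\,\chi_V\in U_{ad}.
\]
Since $\proj u=u_a+\int_I\chi_{U_t}\dt$, Proposition \ref{prop:NW} and Lemma \ref{lem:good} give
\[
\|\hat u-u\|_1\le C\big(\sqrt{\epsilon/d}+\rho^{-1}\big)=o(d).
\]
Identity \eqref{coarea} holds equally for $g$ and $F_g$. By the minimality of $V$ and Jensen's inequality, it implies $g\in\partial_\eta G(\hat u)$ with
\[
\eta:=\int_T\big(F_g(U_t)-F_g(V)\big)\dt\le C\big(\sqrt{\epsilon d}+\epsilon^{1/3}d\big)=o(d^2).
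\]
Here we used \eqref{level} and Lemma \ref{lem:good}. Write $g=\xi-\nabla f(\hat u)$ with $\xi:=\nabla f(\hat u)-\nabla f(u)$. By \ref{A4}, $\|\xi\|_\infty\le\|B(\hat u-u)\|_\infty+o(d)=o(d)$. Now \eqref{errorbound} yields $\|\hat u-\bar u\|_1=o(d)$. Hence $d=o(d)$, which is impossible.

(2) Let $I_0$ be a compact interval of positive length that lies strictly between two consecutive values of $\bar u$, and set $A:=\{u\in I_0\}$. Then $|A|\le Cd$. The integral $\int_A|\nabla u|\dx$ is the total variation of the truncation of $u$ to $I_0$. This truncation converges to a non-constant function. By lower semicontinuity, $\int_A|\nabla u|\dx\ge c_0>0$ for large $k$. In particular $d>0$, and
\[
\int_{I_0}e\dt=\int_A|\nabla u|^2\dx\ge\frac{c_0^2}{|A|}\ge\frac cd .
\]
We integrate \eqref{level} over $I_0$ and use $F_g(U_t)\ge F_g(V)$ and \eqref{a}. The result is
\[
\epsilon/d\le C\big(\sqrt\epsilon\,d+\epsilon^{2/3}+\epsilon^{1/3}d\big).
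\]
If $d\le\epsilon^{1/3}$, the right-hand side is at most $C\epsilon^{2/3}$. So $d\ge c\,\epsilon^{1/3}$ in either case.

(3) Since ${\max}_\rho(x)\le\max(x,0)+\frac1{2\rho}$, we have $\|\lambda^a\|_1+\|\lambda^b\|_1\le\rho d+|\Omega|/\rho$. If $\rho d\to0$ along a subsequence, the weak limits of the multipliers vanish. Then $-\nabla f(\bar u)\in\partial\TV{\cdot}(\bar u)$ by Proposition \ref{prop:NW}, contrary to the assumption.
\end{proof}

Under the assumptions of the theorem, the choice $\rho_k\sim\epsilon_k^{-1/3}$ already gives the best possible order at a non-constant solution. The computations in \cite{NW} use the much larger value $\rho_k=\epsilon_k^{-1}$. The residual $R_k^\epsilon$ in their stopping rule equals $\int_\R a\dt$ and is $O(\sqrt{\epsilon_k})$ by \eqref{a}. It therefore decays faster than the error.

\section{An explicit example}\label{sec5}

Consider Example \ref{ex:pde} on the unit ball, with $\gamma=0$ and $\beta=1$. Let $E$ be the concentric ball of radius $\frac12$. Choose $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$ and $\omega(\frac12)=1$, and a non-zero $\lambda\in C_c^\infty(E)$ with $\lambda\ge0$. We set
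\[
\bar u:=u_a+(u_b-u_a)\chi_E,\qquad w:=\Div\Big(\omega(|x|)\frac x{|x|}\Big)+\lambda,\qquad y_d:=y_{\bar u}-\Delta w .
\]
Then $-\nabla f(\bar u)=w$. By the divergence theorem, $P(U)-\int_Uw\dx\ge-\int_\Omega\lambda\dx$ for all $U$, with equality for $U=E$. So $\bar u$ is stationary by \eqref{coarea}, and by strict convexity it is the unique solution. On $\Gamma_E$ we have $|A_\Gamma|^2=4(n-1)$ and $\partial_\nu w=\omega''(\frac12)-4(n-1)$. Hence \eqref{Q} becomes
\[
Q_E(\varphi)=\int_{\Gamma_E}|\nabla_\Gamma\varphi|^2-\omega''(\tfrac12)\,\varphi^2\dH^{n-1}\ge0 .
\]
Condition (S3) always holds, because $\|S\mu(v,\varphi)\|_2>0$ for $(v,\varphi)\ne0$. By Theorem \ref{thm:nogap}, quadratic growth holds exactly if $\omega''(\frac12)<0$. In particular, (S2) cannot be omitted.

Let $\omega''(\frac12)<0$. Since $\int_\Omega w\dx>0$, we have $w\notin\partial\TV{\cdot}(\bar u)$. The subproblems are strictly convex, so the iterates are unique. By Theorem \ref{thm:rate}, their $L^1$-error is exactly of order $\epsilon_k^{1/3}+\rho_k^{-1}$. This remains true if $\omega=1$ on a further interval in $(\frac12,1)$. In that case $\LL$ contains a continuum of balls that are not strictly stable, and strict complementarity fails.

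\end{document}
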